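\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{xmpl}[thrm]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\PAR}[1]{\left(#1\right)}

\begin{document}

\begin{center}
{\Large\bfseries A Tangent-Line Proof of the Local $\Phi$-Sobolev
Inequality\\[2pt] for Inhomogeneous Diffusions}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.}
Collet and Malrieu derived local $\Phi$-Sobolev inequalities for diffusions
with time-dependent coefficients from a time-dependent Bakry--\'Emery
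criterion. We give a shorter proof, with the same constants and the same
functions $\Phi$. The criterion is applied to a solution of the backward
equation and to its logarithm, and every $\Phi$ is then reached by drawing a
tangent line to $1/\Phi''$. As in the original argument, one has to
differentiate under the semigroup. To justify this we work with bounded
functions of bounded gradient, and assume that the semigroup preserves this
class. When the metrics of the diffusion are complete, for instance when the
diffusion matrix is bounded, we prove this assumption and remove the
boundedness restrictions. An example shows that the inequality can fail if no
such assumption is made.

\bigskip
\noindent\textbf{R\'esum\'e.}
Nous donnons une preuve courte des in\'egalit\'es de $\Phi$-Sobolev locales de
Collet et Malrieu, sous leur crit\`ere de courbure et avec les m\^emes
constantes. Une tangente \`a $1/\Phi''$ ram\`ene le cas g\'en\'eral \`a ceux
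de la variance et de l'entropie. Les fonctions test sont born\'ees \`a
gradient born\'e, et nous supposons cette classe stable par le semi-groupe.
Cette hypoth\`ese est automatique lorsque les m\'etriques sont compl\`etes, et
ne peut pas \^etre omise en g\'en\'eral.

\tableofcontents

\section{Introduction}

\subsection{Relative Entropy and Local $\Phi$-Sobolev Inequalities}

For a convex function $\Phi$ and a probability measure $\mu$, the
$\Phi$-entropy of a function $g$ is
\[
\Ent^\Phi_\mu(g):=\int\Phi(g)\,d\mu-\Phi\PAR{\int g\,d\mu}.
\]
The choice $\Phi(u)=u^2$ gives the variance. The choice $\Phi(u)=u\log u$,
with $g=d\nu/d\mu$, gives the relative entropy $H(\nu|\mu)$.

Collet and Malrieu \cite{CM} estimated the relative entropy of two solutions
of a Fokker--Planck equation whose coefficients depend on time. Their main
theorem concerns the transition kernels $P_{s,t}$ of the underlying diffusion.
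Suppose that a time-dependent Bakry--\'Emery criterion holds with lower bound
$\rho(t)$, and that $\Phi''(u)v^2$ is convex in $(u,v)$. The theorem states
that
\begin{equation}\label{main}
P_{s,t}\Phi(g)-\Phi(P_{s,t}g)\le c(s,t)\,
P_{s,t}\big(\Phi''(g)\Gamma_t(g)\big),
\end{equation}
where $\Gamma_t$ is the carr\'e du champ at time $t$ and
\[
c(s,t):=\int_s^t\kappa(\tau,t)\,d\tau,\qquad
\kappa(s,t):=\exp\PAR{-2\int_s^t\rho(\tau)\,d\tau}.
\]
The purpose of this note is to give a simpler proof of \eqref{main}.

The argument of \cite{CM} differentiates under $P_{s,t}$ without discussing
the behavior of functions at infinity. This is a real hypothesis: smoothness,
non-explosion and the criterion do not by themselves imply \eqref{main}
(Example~\ref{ex}). We make the hypothesis explicit as assumption (B) below,
which says that bounded functions of bounded gradient remain so along the
semigroup, and we prove \eqref{main} for such functions. Assumption (B) holds
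whenever the commutation lemma used in \cite{CM} is valid. If the metrics
defined by the diffusion matrix are complete, we also prove (B), and obtain
\eqref{main} for all smooth integrable $g$.

\subsection{Earlier Proofs and the Tangent Line}

The classical interpolation along the semigroup reduces \eqref{main} to the
commutation relation
\begin{equation}\label{comm}
\Phi''(P_{s,t}g)\,\Gamma_s(P_{s,t}g)\le
\kappa(s,t)\,P_{s,t}\big(\Phi''(g)\Gamma_t(g)\big).
\end{equation}
We know of two earlier routes to this relation.

The first is taken in \cite{CM} and, for homogeneous semigroups, in
\cite{Ch}. One proves a commutation relation for $\sqrt\Gamma$ and applies
Jensen's inequality in two variables. The relation for $\sqrt\Gamma$ rests on
Bakry's self-improvement of the criterion by the term
$\Gamma(\Gamma f)/(4\Gamma f)$, for which \cite{CM} refers to \cite{B}. It can
also be obtained by coupling when the diffusion matrix is the identity
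\cite{CG}, or by damped stochastic parallel transport when the metrics are
complete \cite{Cheng}.

The second route, the shortest that we know, goes back to Bakry and \'Emery
\cite{BE} and is written out by Bolley and Gentil \cite[Lemma~4]{BG}. One
applies the generator to $\Phi''(h)\Gamma(h)$, where $h$ is an orbit of the
semigroup. This produces terms in $\Phi'''$ and $\Phi^{(4)}$. The change of
variables formula for $\Gamma_2$ then regroups them into a multiple of
$\Gamma_2(\Phi'(h))$ and a nonnegative remainder.

We observe that no computation with a general $\Phi$ is needed to prove
\eqref{comm}. At a given point, its left side involves a single value of
$\Phi''$, and its right side increases with $\Phi''$. We may therefore replace
$\Phi''$ by any smaller function that has this same value. Since $1/\Phi''$ is
concave, the reciprocal of a tangent line is such a function. This leaves only
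the variance and the entropy, and each of them takes one line. The proof uses
neither the self-improvement, nor $\sqrt\Gamma$, nor the change of variables
formula for $\Gamma_2$, nor any derivative of $\Phi$ beyond the second.

This reduction is the step for which we know no earlier source. The closest
idea we know is due to Arnold, Markowich, Toscani and Unterreiter \cite{AMTU},
who use the concavity of $1/\Phi''$ to compare a $\Phi$-entropy with a
logarithmic and a quadratic one. Here the comparison is made in \eqref{comm},
with a tangent chosen afresh at each point, so that no constant is lost. The
other ingredients are classical. The two basic cases and the interpolation
come from \cite{BE,B}, and time is treated as an extra coordinate as in
\cite[\S4.1]{BG}.

Section~\ref{s2} describes the tangent lines, and Section~\ref{s3} proves
\eqref{main}. These two sections replace the proofs just described.
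Section~\ref{s4} recovers the entropy decay of \cite{CM}. Section~\ref{s5}
deals with the behavior at infinity, which the computations of \cite{CM,BG}
leave aside.

\section{The fundamental examples: variance and entropy}\label{s2}

Let $\cI$ be a closed interval with nonempty interior $I$. A continuous convex
function $\Phi:\cI\to\R$ is \emph{admissible} if it is $C^2$ on $I$ and
$\Theta(u,v):=\Phi''(u)v^2$ is convex on $I\times I$. We exclude affine
functions, for which both sides of \eqref{main} vanish.

For $u^2$ and $u\log u$, the function $1/\Phi''$ is affine. In general it is
concave. This is well known \cite{Ch,BG}, and we include a proof for
completeness.

\begin{lmm}\label{tangent}
If $\Phi$ is admissible, then $\Phi''>0$ and $1/\Phi''$ is concave on $I$.
Hence for each $u_0\in I$ there is an affine function $\ell$, positive on $I$,
such that
\begin{equation}\label{touch}
1/\ell\le\Phi''\ \text{ on } I,\qquad 1/\ell(u_0)=\Phi''(u_0).
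\end{equation}
\end{lmm}

\begin{proof}
Convexity is a local property and $\Theta(u,\lambda v)=\lambda^2\Theta(u,v)$,
so $\Theta$ is convex on $I\times(0,\infty)$. For $\varepsilon>0$ put
$w=1/(\Phi''+\varepsilon)$. Then $v^2/w(u)=\Theta+\varepsilon v^2$ is convex.
If $(\bar u,\bar w)$ is a convex combination of two points of the graph of
$w$, we get $\bar w^2/w(\bar u)\le\bar w$, that is, $\bar w\le w(\bar u)$. So
$w$ is concave. Its limit $1/\Phi''$ as $\varepsilon\to0$ is either finite and
concave on $I$ or identically $+\infty$, and the second case was excluded.
Take for $\ell$ a supporting line of $1/\Phi''$ at $u_0$.
\end{proof}

\section{The local $\Phi$-Sobolev inequality}\label{s3}

\subsection{Notations}

On $\R^n$, let
\[
L_t=\sum_{i,j}a_{ij}(t,x)\partial_{ij}+\sum_ib_i(t,x)\partial_i,\qquad
\Gamma_t(f,g)=\nabla f\cdot a(t,\cdot)\nabla g,\qquad
\Gamma_t(f)=\Gamma_t(f,f).
\]
The coefficients are smooth on $[0,\infty)\times\R^n$, and $a$ is symmetric
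positive definite. As in \cite{CM}, the associated diffusion is supposed to
exist for all times, so that its transition operators $P_{s,t}$ are Markov
kernels. The criterion of \cite{CM} is that, for every $t$ and every smooth
$f$,
\begin{equation}\label{crit}
\tfrac12L_t\Gamma_t(f)-\Gamma_t(f,L_tf)
+\tfrac12\nabla f\cdot(\partial_ta)\nabla f\ \ge\ \rho(t)\,\Gamma_t(f).
\end{equation}
The first two terms make up $\Gamma_2(f)$. We take $\rho$ continuous (see
Remark~\ref{scope}).

For functions of $(\tau,x)$ we write $D=\partial_\tau+L_\tau$ and
$\Gamma=\Gamma_\tau$. The product and chain rules are
\[
D(FG)=F\,DG+G\,DF+2\Gamma(F,G),\qquad
D\psi(F)=\psi'(F)DF+\psi''(F)\Gamma(F).
\]
Since
$\partial_\tau[\Gamma(f)]=\nabla f\cdot(\partial_\tau a)\nabla f
+2\Gamma(f,\partial_\tau f)$, the criterion says exactly that every smooth
function $f(\tau,x)$ satisfies
\begin{equation}\label{critD}
D\Gamma(f)-2\Gamma(f,Df)\ge2\rho\,\Gamma(f).
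\end{equation}

The two Kolmogorov equations are used in the following form. First, if $g$ is
smooth and bounded, then $h_\tau=P_{\tau,t}g$ is smooth on $[0,t]\times\R^n$
by local parabolic regularity, and $Dh=0$. Second, if $F$ is a bounded
$C^{1,2}$ function and $DF$ is bounded below, then
\begin{equation}\label{dynkin}
P_{s,t}F_t-F_s=\int_s^tP_{s,\tau}(DF)_\tau\,d\tau .
\end{equation}
This is It\^o's formula stopped on leaving a large ball, followed by dominated
convergence on the left and monotone convergence on the right.

For an open interval $I$, let $\cA_t(I)$ be the set of smooth functions $g$
with values in a compact subset of $I$ and with $\Gamma_t(g)$ bounded. The
following assumption makes \eqref{dynkin} applicable.
\begin{itemize}
\item[(B)] For every $t$ and every $g\in\cA_t(\R)$, the function
$\Gamma_\tau(P_{\tau,t}g)$ is bounded on $[0,t]\times\R^n$.
\end{itemize}

\subsection{The commutation relation}

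\begin{lmm}\label{lem:comm}
Assume \eqref{crit} and {\rm(B)}, and let $\Phi$ be admissible. Then
\eqref{comm} holds for all $0\le s\le t$ and all $g\in\cA_t(I)$.
\end{lmm}

\begin{proof}
\emph{Variance and entropy.} Let $g\in\cA_t(\R)$ and $h_\tau=P_{\tau,t}g$.
Taking $f=h$ in \eqref{critD} shows that $J=\Gamma(h)$ satisfies
$DJ\ge2\rho J$. If $\inf g>0$, so does $J=\Gamma(h)/h$. Indeed, for $f=\log h$
we have $J=h\Gamma(f)$, $\nabla h=h\nabla f$ and $Df=-\Gamma(f)$, so that
\[
DJ=h\,D\Gamma(f)+2\Gamma\big(h,\Gamma(f)\big)
=h\big[D\Gamma(f)-2\Gamma(f,Df)\big]\ge2\rho J .
\]
In both cases $F_\tau=\kappa(s,\tau)J_\tau$ is bounded and $DF\ge0$. Thus
\eqref{dynkin} gives
\begin{equation}\label{two}
\Gamma_s(P_{s,t}g)\le\kappa(s,t)\,P_{s,t}\Gamma_t(g),\qquad
\frac{\Gamma_s(P_{s,t}g)}{P_{s,t}g}\le
\kappa(s,t)\,P_{s,t}\PAR{\frac{\Gamma_t(g)}{g}}.
\end{equation}

\emph{The tangent line.} Let $g\in\cA_t(I)$, fix $x$, and choose $\ell$ as in
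\eqref{touch} with $u_0=P_{s,t}g(x)$. At the point $x$,
\[
\Phi''(P_{s,t}g)\,\Gamma_s(P_{s,t}g)
=\frac{\Gamma_s(P_{s,t}g)}{\ell(P_{s,t}g)}
\le\kappa(s,t)\,P_{s,t}\PAR{\frac{\Gamma_t(g)}{\ell(g)}}
\le\kappa(s,t)\,P_{s,t}\big(\Phi''(g)\Gamma_t(g)\big).
\]
The first and last steps are \eqref{touch}. If $\ell$ is constant, the middle
step is the first inequality of \eqref{two}. Otherwise it is the second one,
applied to $\ell(g)$ and divided by $(\ell')^2$, since
$P_{s,t}\ell(g)=\ell(P_{s,t}g)$.
\end{proof}

\subsection{Local $\Phi$-Sobolev inequalities}

\begin{thrm}\label{th:main}
Assume \eqref{crit} and {\rm(B)}, and let $\Phi$ be admissible. Then for all
$0\le s\le t$ and all $g\in\cA_t(I)$,
\[
\Ent^\Phi_{P_{s,t}}(g):=P_{s,t}\Phi(g)-\Phi(P_{s,t}g)
\le c(s,t)\,P_{s,t}\big(\Phi''(g)\Gamma_t(g)\big).
\]
\end{thrm}

\begin{proof}
With $h_\tau=P_{\tau,t}g$ we have $D\Phi(h)=\Phi''(h)\Gamma(h)\ge0$. By
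\eqref{dynkin}, Lemma~\ref{lem:comm} and $P_{s,\tau}P_{\tau,t}=P_{s,t}$,
\[
\Ent^\Phi_{P_{s,t}}(g)
=\int_s^tP_{s,\tau}\big(\Phi''(h_\tau)\Gamma_\tau(h_\tau)\big)\,d\tau
\le\int_s^t\kappa(\tau,t)\,d\tau\;
P_{s,t}\big(\Phi''(g)\Gamma_t(g)\big).\qedhere
\]
\end{proof}

The choice $\Phi(u)=u\log u$ gives the local logarithmic Sobolev inequality.

\begin{rmrk}\label{scope}
Assumption (B) and the restriction to $\cA_t(I)$ serve only to justify the
Kolmogorov equations. If these are granted for all the functions involved, as
in \cite{CM}, the proof applies word for word to any smooth $I$-valued $g$.
Proposition~\ref{complete} removes both conditions when the metrics are
complete.

The continuity of $\rho$ is a convenience. It\^o's formula allows an
absolutely continuous factor $\kappa(s,\tau)$, so local integrability is
enough in Sections~\ref{s3} and~\ref{s4}. Proposition~\ref{complete} also
needs $\rho$ to be locally bounded below.
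\end{rmrk}

\section{The relative entropy of two orbits}\label{s4}

The orbit of a probability measure $\mu$ is $\mu_t=\mu P_{0,t}$. It is the law
at time $t$ of the diffusion started from $\mu$, and it solves
$\partial_t\mu_t=L_t^*\mu_t$. We now recover the two theorems of
\cite[\S4]{CM}, the first of them for every admissible $\Phi$.

\begin{thrm}\label{propag}
Assume \eqref{crit} and {\rm(B)}, and let $\Phi$ be admissible. For $d_0\ge0$
put $d(t)=d_0\,\kappa(0,t)+c(0,t)$. If the inequality
\begin{equation}\label{orbit}
\Ent^\Phi_{\mu_t}(g)\le d(t)\int\Phi''(g)\Gamma_t(g)\,d\mu_t
\qquad\text{for all } g\in\cA_t(I)
\end{equation}
holds at $t=0$, then it holds for all $t\ge0$.
\end{thrm}

\begin{proof}
We have
$\Ent^\Phi_{\mu_t}(g)=\Ent^\Phi_\mu(P_{0,t}g)+\int\Ent^\Phi_{P_{0,t}}(g)\,d\mu$,
and $P_{0,t}g\in\cA_0(I)$ by (B). Bound the first term by the hypothesis and
Lemma~\ref{lem:comm}, and the second by Theorem~\ref{th:main}.
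\end{proof}

\begin{thrm}
Assume \eqref{crit} and {\rm(B)}. Suppose that $\mu$ satisfies \eqref{orbit}
at $t=0$ with $\Phi(u)=u\log u$ and $d_0>0$. Then for every probability
measure $\nu$,
\[
H(\nu_t|\mu_t)\le\exp\PAR{-\int_0^t\frac{ds}{d(s)}}H(\nu|\mu).
\]
\end{thrm}

\begin{proof}
To avoid integrating by parts, we use a moving exponent in the manner of Gross
\cite{G}. Let $\varphi\in C_c^\infty(\R^n)$ and put
\[
q(\tau)=\exp\PAR{\int_\tau^t\frac{ds}{d(s)}},\qquad
F_\tau=\exp\big(q(\tau)P_{\tau,t}\varphi\big),\qquad
Z(\tau)=\int F_\tau\,d\mu_\tau .
\]
Then $F_\tau\in\cA_\tau((0,\infty))$ and $DF=\Gamma(F)/F-(F\log F)/d(\tau)$.
By \eqref{dynkin} and Theorem~\ref{propag},
\[
Z'(\tau)=\int(DF)_\tau\,d\mu_\tau\ge-\frac{Z\log Z}{d(\tau)},
\]
so $q^{-1}\log Z$ is nondecreasing. Now recall the variational formula
$H(\nu|\mu)=\sup_\psi\{\int\psi\,d\nu-\log\int e^\psi\,d\mu\}$, in which
$\psi$ may range over the bounded Borel functions or over $C_c^\infty$. It
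gives
\[
\int\varphi\,d\nu_t-\log\int e^\varphi\,d\mu_t
\le\frac1{q(0)}\PAR{\int q(0)P_{0,t}\varphi\,d\nu-\log Z(0)}
\le\frac{H(\nu|\mu)}{q(0)}.
\]
Take the supremum over $\varphi$.
\end{proof}

\section{The behavior at infinity}\label{s5}

We first show that every proof of \eqref{main} needs some assumption beyond
the criterion. The example is a flat cone of infinite angle. The failure of
curvature bounds on wide cones is a known phenomenon; see for instance
\cite{BS}.

\begin{xmpl}\label{ex}
On $\R^2$ let $L=e^{-2x}(\partial_x^2+\partial_y^2)$. In the local coordinate
$z=e^{x+iy}$ this is the Laplacian, so \eqref{crit} holds with $\rho=0$. The
diffusion is the lift of a planar Brownian motion $z+\sqrt2B_t$. The latter
never hits the origin, so there is no explosion. For $g=e^x\sin(y/2)$ we have
\[
g^2=\tfrac12|z|^2(1-\cos y),\qquad\Gamma(g)=\tfrac58-\tfrac38\cos y,
\]
and both are functions of $z$. At the point $(x,0)$, symmetry gives
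$P_{0,t}g=0$. As $x\to-\infty$, the rotation invariance of $B_t$ gives
$P_{0,t}(g^2)\to2t$ and $P_{0,t}\Gamma(g)\to5/8$. So \eqref{main} with
$\Phi(u)=u^2$ would imply $2t\le5t/4$. It also fails, for large $N$, for the
function $2N+N\tanh(g/N)$, which is positive, bounded and of bounded gradient.
\end{xmpl}

The metric in this example is incomplete. Completeness, which is also the
setting of \cite{Cheng}, removes the difficulty. It holds when $a$ is the
identity and, more generally, when $|a(t,x)|\le C(t)(1+|x|^2)$. It puts no
condition on $b$.

\begin{prpstn}\label{complete}
Assume \eqref{crit}, and suppose that each Riemannian metric $a(t,\cdot)^{-1}$
is complete. Then {\rm(B)} holds. Moreover, if $\Phi$ is admissible, then
\eqref{main} holds for every smooth $g:\R^n\to\cI$, at every point where
$P_{s,t}|g|$ is finite.
\end{prpstn}

Where $g$ equals an endpoint of $\cI$ its gradient vanishes, and
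$\Phi''(g)\Gamma_t(g)$ is read as $0$.

\begin{proof}
We combine Calabi's barrier \cite{Ca} with Bernstein's maximum principle
argument. Fix $t$. Let $\delta_\tau$ be the distance at time $\tau\in[0,t]$,
and put $r(\tau,x)=\delta_\tau(0,x)$. Closed balls are compact, and on a
compact set the metrics at nearby times are uniformly close. Hence $r$ is
continuous, and its sublevel sets are compact in $[0,t]\times\R^n$.

Recall that $\delta_\tau(x,y)$ is smooth in $(\tau,x,y)$ near any triple for
which $x\ne y$ and a minimizing geodesic from $x$ to $y$ stays minimizing
beyond one of its ends. Indeed the minimizer is then unique and its ends are
not conjugate, so the implicit function theorem applies.

\smallskip
\emph{Step 1: cutoff functions.} Choose $\varepsilon\in(0,1/2)$ so that
$2\varepsilon$ is less than the injectivity radius at $0$ for all
$\tau\in[0,t]$. Suppose that $r_0=r(\tau_0,x_0)\ge1$. Let $\gamma$ be a unit
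speed minimizing geodesic from $0$ to $x_0$ at time $\tau_0$, and put
\[
\tilde r(\tau,x)=\delta_\tau(0,\gamma(\varepsilon))
+\delta_\tau(\gamma(\varepsilon),x).
\]
Then $\tilde r\ge r$, with equality at $(\tau_0,x_0)$. Near
$(\tau_0,\gamma(\sigma))$, for $\varepsilon<\sigma\le r_0$, the function
$\tilde r$ is smooth and $\Gamma(\tilde r)=1$. The inequality \eqref{critD} is
local, so it gives
\[
\frac{d}{d\sigma}D\tilde r(\tau_0,\gamma(\sigma))
=\Gamma(\tilde r,D\tilde r)\le-\rho(\tau_0).
\]
At $\sigma=2\varepsilon$, the value of $D\tilde r$ is a continuous function of
$(\tau_0,\dot\gamma(0))$, which ranges over a compact set. Therefore
$D\tilde r(\tau_0,x_0)\le C_0r_0$, with $C_0$ independent of $(\tau_0,x_0)$.

Let $\eta$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. For $R\ge1$ put $\chi=\eta(r/R)^2$. At each point where
$\chi>0$, it is touched from below by a smooth function $\tilde\chi$ defined
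nearby: take $\tilde\chi=1$ if $r<R$, and $\tilde\chi=\eta(\tilde r/R)^2$
otherwise. At that point the chain rule gives
\[
\Gamma(\tilde\chi)\le C\tilde\chi,\qquad D\tilde\chi\ge-C,
\]
with $C>0$ independent of $R$ and of the point. We enlarge $C$ so that
$2\rho\ge-C$ on $[0,t]$.

\smallskip
\emph{Step 2: proof of {\rm(B)}.} Let $g\in\cA_t(\R)$, scaled so that
$|g|\le1$. Put $h_\tau=P_{\tau,t}g$ and $G=\Gamma(h)$. By \eqref{critD},
$DG\ge-CG$. Consider a point where
\[
U=\chi G+4Ch^2
\]
attains its maximum over $\{r\le2R\}$. If $\tau=t$ or $\chi=0$ there, then
$\chi G\le\sup\Gamma_t(g)$ at that point. Otherwise replace $\chi$ by
$\tilde\chi$. The point is still a local maximum, so $\nabla U=0$ and
$DU\le0$. The first relation reads $\chi\nabla G=-G\nabla\chi-8Ch\nabla h$,
and gives $\Gamma(\chi,G)\ge-CG-8C\sqrt{CG/\chi}$. The second then yields
\[
0\ge\chi\,DG+G\,D\chi+2\Gamma(\chi,G)+8CG\ge4CG-16C\sqrt{CG/\chi},
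\]
so that $\chi G\le16C$. In all cases $\max U\le\sup\Gamma_t(g)+20C$. This
bounds $G$ on $\{r\le R\}$ independently of $R$, and proves (B).

\smallskip
\emph{Step 3: general functions.} Fix $x$ and let $m=P_{s,t}(x,\cdot)$. We may
suppose that $E=\int\Phi''(g)\Gamma_t(g)\,dm$ is finite. Since $\Phi''>0$, the
function $\Gamma_t(g)$ is then $m$-integrable on $\{g\in K\}$ for every
compact interval $K\subset I$.

Suppose first that $g$ takes its values in such a $K$, and fix $u_0\in K$.
Smoothing $\eta(r(t,\cdot)/j)$ gives functions $\zeta_j\in C_c^\infty$ with
$0\le\zeta_j\le1$, $\zeta_j\to1$ pointwise and $\sup\Gamma_t(\zeta_j)\to0$.
Theorem~\ref{th:main} applies to $u_0+\zeta_j(g-u_0)$, and dominated
convergence gives \eqref{main} for $g$.

In general, let $\theta_K$ be the projection of $\R$ onto $K$. Apply the
previous case to $\theta(g)$, where $\theta$ runs through mollifications of
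$\theta_K$. In the limit we get $\Ent^\Phi_m(\theta_K(g))\le c(s,t)E$. Now let
$K$ increase to $I$. Then $\theta_K(g)\to g$ pointwise and in $L^1(m)$. Since
$\Phi$ is continuous and lies above an affine function, Fatou's lemma gives
$\Ent^\Phi_m(g)\le c(s,t)E$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMTU}
A.~Arnold, P.~Markowich, G.~Toscani and A.~Unterreiter,
On convex Sobolev inequalities and the rate of convergence to equilibrium for
Fokker--Planck type equations,
\emph{Comm. Partial Differential Equations} \textbf{26} (2001), 43--100.

\bibitem{BS}
K.~Bacher and K.-T.~Sturm,
Ricci bounds for Euclidean and spherical cones, arXiv:1103.0197.

\bibitem{B}
D.~Bakry,
On Sobolev and logarithmic Sobolev inequalities for Markov semigroups,
in \emph{New Trends in Stochastic Analysis (Charingworth, 1994)},
World Scientific, 1997, 43--75.

\bibitem{BE}
D.~Bakry and M.~\'Emery,
Diffusions hypercontractives,
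in \emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123,
Springer, 1985, 177--206.

\bibitem{BG}
F.~Bolley and I.~Gentil,
Phi-entropy inequalities for diffusion semigroups,
\emph{J. Math. Pures Appl.} \textbf{93} (2010), 449--473; arXiv:0812.0800.

\bibitem{Ca}
E.~Calabi,
An extension of E.~Hopf's maximum principle with an application to Riemannian
geometry, \emph{Duke Math. J.} \textbf{25} (1958), 45--56.

\bibitem{CG}
P.~Cattiaux and A.~Guillin,
Semi log-concave Markov diffusions, arXiv:1303.6884.

\bibitem{Ch}
D.~Chafa\"{\i},
Entropies, convexity, and functional inequalities,
\emph{J. Math. Kyoto Univ.} \textbf{44} (2004), 325--363; arXiv:math/0211103.

\bibitem{Cheng}
L.-J.~Cheng,
Diffusion semigroup on manifolds with time-dependent metrics, arXiv:1211.3621.

\bibitem{CM}
J.-F.~Collet and F.~Malrieu,
Logarithmic Sobolev inequalities for inhomogeneous Markov semigroups,
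arXiv:math/0602548.

\bibitem{G}
L.~Gross,
Logarithmic Sobolev inequalities,
\emph{Amer. J. Math.} \textbf{97} (1975), 1061--1083.

\end{thebibliography}

\end{document}
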